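\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Near-Optimal Algorithm for Geometric Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard-margin Multiple Kernel Learning (MKL) asks for the combination of $m$ kernels under which the convex hulls of two classes, with $n$ examples in all, are farthest apart. Moeller, Raman, Saha and Venkatasubramanian solve it to accuracy $\eps$ in time $O(mn\log n/\eps^2)$. We give a randomized algorithm for arbitrary bounded kernels that takes time $\tO(n/\eps^2+(m+\eps^{-2})/\eps^{8/3})$. We also prove that $\widetilde\Omega(n/\eps^2+m/\eps^{8/3})$ kernel evaluations are necessary when $n\ge5/\eps^2$. For $m,n\ge 5/\eps^2$, the complexity of the problem is therefore $n/\eps^2+m/\eps^{8/3}$ up to logarithmic factors.
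\end{abstract}

\section{Introduction}

Multiple kernel learning selects a kernel and trains a Support Vector Machine (SVM) in a single convex program~\cite{lanckriet}. Moeller et al.~\cite{mrsv} treated this program as a distance problem between polytopes and solved it by matrix multiplicative weights in time $O(mn\log n/\eps^2)$. Each of their iterations evaluates every kernel at every example, and they note that the product $mn$ prevents both quantities from being large at once.

In this paper we remove the product and determine what should replace it. The geometric alternation of~\cite{mrsv} remains: a backward step weights the kernels, and a forward step looks for support vectors. Our backward step samples one kernel, using a small coreset for each kernel. Our forward step scores all examples against the resulting classifier. It spends an expected polylogarithmic number of kernel evaluations per example, although the classifier may have $\eps^{-2}$ support vectors.

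The algorithm (a) runs in time
\[
\tO\Bigl(\frac{n}{\eps^2}+\min\Bigl\{\frac{m+\eps^{-2}}{\eps^{8/3}},\ \frac{mn}{\eps^2}\Bigr\}\Bigr),
\]
(b) accesses the kernels only by evaluating them, and (c) returns support vector weights, kernel weights and a classifier, all $\eps$-optimal (Theorem~\ref{thm:upper}).

Conversely, for $n\ge5/\eps^2$ every algorithm needs $\widetilde\Omega(n/\eps^2+m/\eps^{8/3})$ kernel evaluations (Theorem~\ref{thm:lower}). The bounds match up to logarithmic factors if in addition $m\ge\eps^{-2}$ or $n\ge\eps^{-8/3}$. In particular, an extra kernel costs more than an extra example.

\section{Related Work}

The convex formulation of MKL is due to Lanckriet et al.~\cite{lanckriet}. Many later solvers call an SVM solver in each iteration~\cite{silp,simple}. Stochastic gradient methods~\cite{ufo} sample examples and minimize an average loss, whereas the hard margin depends on the worst example. Afkanpour et al.~\cite{afk} sample kernels, and are fast when the kernel family has structure that permits importance sampling. We know of no earlier bound additive in $m$ and $n$ for hard-margin MKL with arbitrary kernels.

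Additive bounds are known for matrix games~\cite{gk} and linear classification~\cite{chw}, and our outer loop follows these sampled primal-dual methods. They, and the more recent methods of~\cite{ball,kos}, work with the entries of a payoff matrix or with products by it. For MKL that would require explicit feature vectors. The kernelized algorithms of~\cite{chw,sbp} treat a single kernel. The query lower bounds of~\cite{cms,fwy} also concern a single kernel; our $n/\eps^2$ bound adapts their hidden-class instances.

We borrow several tools. Lemma~\ref{lem:halve} is the self-balancing walk of Alweiss, Liu and Sawhney~\cite{als}, used as in kernel thinning~\cite{kt}, and Lemma~\ref{lem:mean} is modeled on the same walk. Halving in blocks comes from \textsc{Compress}~\cite{compress}, which was applied to kernel distances in~\cite{ctt}. Carmon et al.~\cite{ball} use rejection sampling, as we do, to keep the iterates independent of a randomized data structure. Debiasing by power series~\cite{bk} and by random levels~\cite{rg} is classical. Tensor products of expanders, which appear in our lower bound, were used to sketch sparse matrices in~\cite{dsbn}.

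\section{Background}

\paragraph{Notation.}
The examples have labels $y_j=\pm1$, which split $[n]$ into nonempty classes $P_+$ and $P_-$. Kernel $i$ has feature map $\phi_i$. We write $z_{ij}=y_j\phi_i(x_j)$, and $G_i$ for the Gram matrix of $z_{i1},\dots,z_{in}$. We assume $\|z_{ij}\|\le1$. Reading an entry of $G_i$ is one kernel evaluation, or \emph{query}. It takes unit time, as do real arithmetic, elementary functions and drawing a random number. The notation $\tO$ hides powers of $\log(mn/(\eps\delta))$, where $\delta$ is the failure probability.

\paragraph{The geometry of MKL.}
Let $\cA$ be the set of $\alpha\in\R_{\ge0}^n$ with mass $1/2$ on each class. Then $\sum_j\alpha_jz_{ij}$ is half the difference between a point of the positive hull and a point of the negative hull. The problem is
\[
\gamma=\min_{\alpha\in\cA}D(\alpha),\qquad D(\alpha)=\max_i\sqrt{\alpha^\top G_i\alpha}.
\]
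For a probability vector $\mu$ of kernel weights, and a classifier $w=(w^1,\dots,w^m)$ with $w^i$ in the $i$th feature space, put
\[
V(\mu)=\min_{\alpha\in\cA}\Bigl(\sum_i\mu_i\,\alpha^\top G_i\alpha\Bigr)^{1/2},\qquad
M(w)=\min_{\alpha\in\cA}\sum_{i,j}\alpha_j\ip{w^i}{z_{ij}}.
\]
Thus $V(\mu)$ is half the distance between the hulls under the combined kernel, and $M(w)$ is the margin of $w$ with the best bias term. By Cauchy--Schwarz,
\begin{equation}\label{eq:weak}
M(w)\le V(\mu)\le\gamma\le D(\alpha)\qquad\text{whenever }\|w^i\|\le\mu_i\text{ for all }i.
\end{equation}

\paragraph{Accuracy and normalization.}
The constraint matrices of~\cite{mrsv} have extreme eigenvalues $1\pm\sqrt{\alpha^\top G_i\alpha}$. A constant-width multiplicative weights analysis of them controls the additive error in $D$, and this is how we read $\eps$ in their bound. They scale each $G_i$ to unit trace. This implies our assumption on the diagonal, and their width remains constant under ours. Our upper bound covers both normalizations, while our lower bounds concern the diagonal one. If all $\|z_{ij}\|\le R$, rescaling replaces $\eps$ by $\eps/R$.

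\section{Our Algorithm}

\paragraph{Overview.}
Let $\eps,\delta\in(0,1/2]$ and $L=\lceil C_0\ln(mn/(\eps\delta))\rceil$, where $C_0$ is a large constant. Let $T$ be the least power of two with $T\ge L^3/\eps^2$. Hidden constants in error bounds do not depend on $C_0$. A quantity is \emph{negligible} if it is at most $e^{-L}(mnT)^{O(1)}$, and an event holds \emph{with high probability} (w.h.p.) if it fails with negligible probability. For large $C_0$, every negligible quantity below is less than $\min\{\delta,1/T\}$.

Round $t$ selects examples $j_t^+\in P_+$ and $j_t^-\in P_-$. In feature space $i$ they define the \emph{item} $a_{it}=(z_{ij_t^+}+z_{ij_t^-})/2$. An inner product of two items costs four queries. Define
\[
S_{it}=\sum_{s<t}a_{is},\qquad u_{it}=1+\frac{\|S_{it}\|^2}{T},\qquad
\pi_{it}=\frac{e^{\sqrt{u_{it}}}}{\sum_{i'}e^{\sqrt{u_{i't}}}},\qquad
v_{it}=\frac{S_{it}}{\sqrt{Tu_{it}}}.
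\]
Then $\|v_{it}\|\le1$, so the \emph{score} $g_t(j)=\sum_i\pi_{it}\ip{v_{it}}{z_{ij}}$ lies in $[-1,1]$. Algorithm~\ref{alg} runs multiplicative weights over the examples with estimates of these scores.

\begin{algorithm}[h]
\caption{Sampled MKL}\label{alg}
\begin{algorithmic}
\STATE $q_1\leftarrow\one\in\R^n$, \ $\theta\leftarrow1/(48\sqrt T)$
\FOR{$t=1,\dots,T$}
\STATE $p_t\leftarrow q_t$, rescaled to have mass $1/2$ on each class
\STATE \emph{backward:} sample a kernel $i_t$ from (nearly) the distribution $\pi_t$
\STATE \qquad compute an estimate $Y_t$ of $u_{i_tt}^{-1/2}$ by Lemma~\ref{lem:taylor}; \ $w_t\leftarrow Y_tS_{i_tt}/\sqrt T$
\STATE \emph{forward:} compute estimates $\hat g_t(j)$ of $\ip{w_t}{z_{i_tj}}$ by Lemma~\ref{lem:score} with $p=p_t$
\STATE \qquad $q_{t+1}(j)\leftarrow q_t(j)/(1+\theta\hat g_t(j))$ for all $j$
\STATE \qquad draw $j_t^\pm$ from the distribution $2p_t$ on $P_\pm$
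\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The backward step}

Updating one norm $\|S_{it}\|$ exactly takes up to order $T^2$ queries over the run. We approximate it with coresets of size $\tO(T^{2/3})$.

\begin{lemma}[\cite{als,kt}]\label{lem:halve}
Given $2b\le T$ vectors of norm at most $1$, one can keep $b$ of them, in time $O(b^2)$, so that $e=2\sum_{\rm kept}-\sum_{\rm all}$ has the same law as $-e$. For each fixed $x$, w.h.p.\ $|\ip ex|\le4L\|x\|$ and $\|e\|^2=O(Lb)$.
\end{lemma}

\begin{proof}
Pair the vectors, let $d_s$ be half the difference of the $s$th pair, and let $c=2L$. Set $e_0=0$ and $e_s=e_{s-1}+\sigma_sd_s$, where $\sigma_s$ is a random sign whose mean is $-\ip{e_{s-1}}{d_s}/c$, clipped to $[-1,1]$. The sign says which vector to keep, and $e=2e_b$. Reversing all signs preserves their probability.

Consider the modified walk that sets $\sigma_s=-\ip{e_{s-1}}{d_s}/c$ whenever clipping would occur. It satisfies $e_s=(I-d_sd_s^\top/c)e_{s-1}+\xi_sd_s$, where $\xi_s$ is conditionally centered in an interval of length $2$. Since
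\[
c\|(I-d_sd_s^\top/c)x\|^2+\ip{x}{d_s}^2\le c\|x\|^2,
\]
Hoeffding's lemma and induction give $\E\exp\ip{e_s}{x}\le\exp(c\|x\|^2/2)$ for all $x$. So $|\ip{e_s}x|>c\|x\|$ has probability at most $2e^{-L}$. Taking $x=d_{s+1}$ shows that w.h.p.\ clipping never occurs. In that case the walks agree, and each step increases $\|e_s\|^2$ by at most $2c+1$.
\end{proof}

\begin{lemma}\label{lem:norm}
Fix vectors $a_1,\dots,a_T$ of norm at most $1$. Let $S_t=\sum_{s\le t}a_s$ and $u_t=1+\|S_t\|^2/T$.
\begin{itemize}
\item[(a)] For a given $t$, in time $\tO(T^{4/3})$ one can compute $U$ with $\E U=u_t$ and $|U|\le2T$, such that w.h.p.\ $|U-u_t|\le\sqrt{u_t}/1000$.
\item[(b)] If the vectors arrive one at a time, then in total time $\tO(T^{4/3})$ one can maintain $\lambda_t$ such that w.h.p.\ $|\lambda_t-\sqrt{u_t}|\le1$ for all $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W$ be the largest power of two not exceeding $\max\{1,T^{1/3}/L^5\}$. If $W=1$, the construction below makes no error.

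\emph{Compressing an interval.} Let $J$ be a dyadic interval of indices with $|J|\ge W$. In stage $\ell=0,\dots,\log_2W-1$ we hold $|J|/2^\ell$ vectors, each of weight $2^\ell$. Cut them into blocks of size $\max\{2,2^\ell|J|/W^2\}$ and halve each block independently. This leaves $|J|/W$ vectors of weight $W$, in time $\tO(|J|+|J|^2/W^2)$.

Stage $\ell$ has at most $W^2/4^\ell$ blocks. Its error $E_\ell$ is $2^\ell$ times the sum of the block errors, which are independent and symmetric given the earlier stages. Condition on these errors up to sign, and apply the Hilbert space inequality $\Pr[\|\sum_s\pm e_s\|\ge r]\le2\exp(-r^2/(2\sum_s\|e_s\|^2))$~\cite{pinelis} and its scalar case. With Lemma~\ref{lem:halve}, this gives for each fixed $x$, w.h.p.,
\[
|\ip{E_\ell}x|=O(L^{3/2}W\|x\|),\qquad \|E_\ell\|=O(L\sqrt{WT}).
\]

\emph{One estimate.} Use the binary expansion of $t$ to split $[t]$ into $O(L)$ dyadic intervals of length at least $W$ and fewer than $W$ further indices. Compress the intervals and keep the other vectors with weight $1$. The weighted sum is $S_t+E$, where $E$ has mean zero and is a sum of $O(L^2)$ stage errors. Let $S_t+E'$ be an independent copy, and put
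\[
U=1+\ip{S_t+E}{S_t+E'}/T.
\]
Then $\E U=u_t$. Each sum has total weight $t$ and $\tO(T^{2/3})$ terms, which gives the bounds on $|U|$ and on the time. Taking $x=S_t$ and, conditionally, $x=E'$, we have w.h.p.
\[
T|U-u_t|=O\bigl(L^{7/2}W\|S_t\|+L^{13/2}W^{3/2}\sqrt T\bigr)=O(T\sqrt{u_t}/L).
\]

\emph{All estimates.} Compress each dyadic interval of length at least $W$ twice, as soon as it is complete. This takes total time $\tO(T+T^2/W^2)$. Maintain $U$ at the times divisible by $W$. The two sums have at most $T/W$ terms and undergo $O(LT/W)$ insertions and deletions in all, and each of these changes $U$ by an amount computable in time $O(T/W)$. Report $\lambda_t=\sqrt{\max\{1,U\}}$ for the latest $U$. As $\sqrt{u_t}$ changes by at most $1/\sqrt T$ per step, the error is w.h.p.\ at most $1/1000+W/\sqrt T\le1$.
\end{proof}

These estimates determine $\pi_t$ only up to a constant factor, which is too coarse for a regret bound. The next lemma removes the bias.

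\begin{lemma}\label{lem:taylor}
Let $u=u_t$ be as in Lemma~\ref{lem:norm}, and let $f(u)$ be $e^{\sqrt u}$ or $u^{-1/2}$. In time $\tO(T^{4/3})$ one can compute $Y>0$ such that, conditionally on an event of high probability, $Y/f(u)\in[1/2,2]$ and $|\E Y/f(u)-1|$ is negligible.
\end{lemma}

\begin{proof}
Take independent estimates $U_0,\dots,U_L$ from Lemma~\ref{lem:norm}(a). Let $u_0=\max\{1,U_0\}$ and $\rho=\sqrt{u_0}/4$. On the complex disk $|\zeta-u_0|\le\rho$ we have $\operatorname{Re}\zeta\ge3u_0/4$ and $|\sqrt\zeta-\sqrt{u_0}|\le1/4$. Hence $f$ is analytic there with $|f|\le2f(u_0)$, and its Taylor coefficients at $u_0$ satisfy $|f_k|\le2f(u_0)\rho^{-k}$. Let $X_l$ be $U_l-u_0$ clipped to $[-\rho/20,\rho/20]$, and set
\[
Y=\sum_{k=0}^Lf_kX_1\cdots X_k.
\]
We always have $|Y-f(u_0)|\le\frac2{19}f(u_0)$.

Condition on any value of $U_0$ with $|u_0-u|\le\sqrt u/1000$. Then also $|f(u)-f(u_0)|\le\frac2{19}f(u_0)$, which proves the first claim. W.h.p.\ no clipping occurs, so the common mean $\bar X$ of the $X_l$ differs negligibly from $u-u_0$. By independence $\E Y=\sum_{k\le L}f_k\bar X^k$. On $[-\rho/20,\rho/20]$ the Taylor series has tail $O(20^{-L}f(u_0))$ and derivative $O(f(u_0))$, which proves the second claim.
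\end{proof}

\paragraph{Sampling a kernel.}
Run one tracker from Lemma~\ref{lem:norm}(b) for each kernel, and let $\lambda_i$ be its current estimate of $\sqrt{u_{it}}$. Propose $i$ with probability proportional to $e^{\lambda_i}$. Compute a fresh estimate $Y$ of $e^{\sqrt{u_{it}}}$ by Lemma~\ref{lem:taylor}, and accept with probability $\min\{1,Y/(6e^{\lambda_i})\}$. After $17L$ rejections, choose any kernel.

Suppose that all trackers are accurate. Then a proposal $i$ is accepted with probability $e^{\sqrt{u_{it}}-\lambda_i}/6$, up to negligible error, and this exceeds $1/17$. So the law of $i_t$ is within negligible total variation distance of $\pi_t$.

Lemma~\ref{lem:norm}(b) assumes a fixed sequence, so we must still justify this accuracy. Consider the \emph{ideal run}, which feeds the trackers but ignores them and draws $i_t$ exactly from $\pi_t$. Its items are independent of the trackers' coins, so w.h.p.\ all its trackers are accurate throughout. Give the real run the same tracker coins. While the two histories agree and the trackers are accurate, the two choices of $i_t$ can be coupled to agree w.h.p. Thus the whole runs agree w.h.p., and it suffices to analyze the output of the ideal run.

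\subsection{The forward step}

Fix a kernel and drop its index. We store a vector by its coefficients in $z_1,\dots,z_n$, so its inner product with an item or example takes time $O(n)$. We build two sparse approximations of the classifier. The first is accurate at every example, and the second is accurate on average under the current weights.

\begin{lemma}\label{lem:mean}
Let $\bar a$ be the average of a list of items. In time $O(kn)$ one can compute a random combination $\hat a$ of $2k$ items such that $\E\ip{\hat a-\bar a}{z}^2\le\|z\|^2/k^2$ for every $z$.
\end{lemma}

\begin{proof}
Draw $x_1,x_1',\dots,x_k,x_k'$ independently and uniformly from the list. Set $e_0=0$ and
\[
e_s=e_{s-1}-\ip{e_{s-1}}{x_s'}x_s'+(x_s-\bar a).
\]
We claim that $\E\ip{e_s}z^2\le\|z\|^2$ for all $z$. The last summand is centered and independent of the others, so by induction
\[
\E\ip{e_s}z^2\le\E\|z-\ip z{x_s'}x_s'\|^2+\E\ip{x_s}z^2
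\le\|z\|^2-\E\ip{x_s'}z^2+\E\ip{x_s}z^2=\|z\|^2.
\]
Take $\hat a=\bar a+e_k/k=\frac1k\sum_s(x_s-\ip{e_{s-1}}{x_s'}x_s')$.
\end{proof}

\begin{lemma}\label{lem:lms}
Given $w$ and a distribution $p$ on $[n]$, in time $O(kn)$ one can compute a random combination $h$ of at most $k$ examples such that $\E\sum_jp_j\ip{w-h}{z_j}^2\le\|w\|^2/k$.
\end{lemma}

\begin{proof}
This is the classical Widrow--Hoff rule with averaging. Set $r_0=w$ and $r_s=r_{s-1}-\ip{r_{s-1}}{z_{j_s}}z_{j_s}$, with independent $j_s\sim p$. Since $\|r_s\|^2\le\|r_{s-1}\|^2-\ip{r_{s-1}}{z_{j_s}}^2$, we have $\sum_{s<k}\E\sum_jp_j\ip{r_s}{z_j}^2\le\|w\|^2$. Take $h=w-\frac1k\sum_{s<k}r_s$ and use convexity.
\end{proof}

Projecting the second approximation onto a confidence interval built from the first retains both guarantees.

\begin{lemma}\label{lem:score}
Let $w=b\bar a$, where $\bar a$ is an average of at most $T$ items, and let $p$ be a distribution on $[n]$. One can compute $\hat g\in[-24\sqrt T,24\sqrt T]^n$ with the following property. If $0\le b\le2\sqrt T$ and $\|w\|\le2$, then each $|\E\hat g(j)-\ip w{z_j}|$ is negligible, and $\E\sum_jp_j\hat g(j)^2=O(L)$. The time is $\tO(Kn)$, where $K\le T$ is drawn independently of the input and $\E K=O(L)$.
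\end{lemma}

\begin{proof}
Write $f(j)=\ip w{z_j}$ and $\ell_*=\log_2T$. Put $f_0=0$ and $f_{\ell_*}=f$. For $0<\ell<\ell_*$, let $k=2^\ell$ and define $f_\ell$ as follows. Take $O(L)$ independent vectors $\hat a$ from Lemma~\ref{lem:mean}, and let $I_j$ be the interval of radius $2b/k$ around the median of the numbers $b\ip{\hat a}{z_j}$. By the Chebyshev and Hoeffding inequalities, w.h.p.\ $f(j)\in I_j$ for all $j$. Take $h$ from Lemma~\ref{lem:lms}. Let $f_\ell(j)$ be the result of projecting $\ip h{z_j}$ onto $I_j$ and then onto $[-2,2]$.

Projection onto an interval containing $f(j)$ does not increase the error. So for all $0\le\ell\le\ell_*$,
\begin{equation}\label{eq:two}
\|f_\ell-f\|_\infty\le 4b\,2^{-\ell}\ \text{ w.h.p.},\qquad
\E\sum_jp_j(f_\ell(j)-f(j))^2=O(2^{-\ell}).
\end{equation}
Computing $f_\ell$ takes time $\tO(2^\ell n)$.

Choose $\ell\in\{1,\dots,\ell_*\}$ with probability $2^{-\ell}$, and set $K=2^\ell$ and $\tilde g=2^\ell(f_\ell-f_{\ell-1})$. With the remaining probability set $K=1$ and $\tilde g=0$. The expectation telescopes to $\E\tilde g=f$. By~\eqref{eq:two}, each level contributes $O(1)$ to $\E\sum_jp_j\tilde g(j)^2$, and w.h.p.\ $\|\tilde g\|_\infty\le12b\le24\sqrt T$. Let $\hat g$ be $\tilde g$ clipped at $\pm24\sqrt T$. Since $\|\tilde g\|_\infty\le4T$ always, clipping adds negligible bias.
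\end{proof}

In the first round $w_1=0$, and we set $\hat g_1=0$. In later rounds $w_t$ satisfies the hypotheses of Lemma~\ref{lem:score} on the event of Lemma~\ref{lem:taylor}. Let $\E_t$ denote expectation in the ideal run given the rounds before $t$. We obtain
\begin{equation}\label{eq:est}
|\theta\hat g_t(j)|\le\tfrac12,\qquad|\E_t\hat g_t(j)-g_t(j)|\le\tfrac1T,\qquad\E_t\sum_jp_t(j)\hat g_t(j)^2=O(L).
\end{equation}

\subsection{Extracting the solution}

Let $\alpha$ be the empirical distribution of the $2T$ selected examples, and $\mu$ that of the $T$ selected kernels. Put
\[
\tilde w^i=\frac1T\sum_{t:\,i_t=i}w_t,\qquad w=\frac{\tilde w}{1+\eps/4}.
\]
We return $\alpha$, $\mu$ and $w$. The classifier is represented by the $T$ tuples $(j_t^+,j_t^-,i_t,Y_t)$.

\subsection{Putting it all together}

\begin{theorem}\label{thm:upper}
For $\eps,\delta\in(0,1/2]$, one can compute $\alpha\in\cA$, kernel weights $\mu$ and a classifier $w$ in time
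\[
\tO\Bigl(\frac n{\eps^2}+\min\Bigl\{\frac{m+\eps^{-2}}{\eps^{8/3}},\ \frac{mn}{\eps^2}\Bigr\}\Bigr)
\]
such that, with probability at least $1-\delta$, we have $\sum_i\|w^i\|\le1$ and $D(\alpha)-\eps\le\min\{M(w),V(\mu)\}$. In particular, $D(\alpha)$, $V(\mu)$ and $M(w)$ are all within $\eps$ of $\gamma$.
\end{theorem}

\begin{proof}
We analyze the ideal run.

\emph{The kernels.} Let $\Phi_t=\ln\sum_ie^{\sqrt{u_{it}}}$ and $d_i=\sqrt{u_{i,t+1}}-\sqrt{u_{it}}$. Then $|d_i|\le1/\sqrt T$, and concavity of the square root gives $d_i\le\ip{v_{it}}{a_{it}}/\sqrt T+1/(2T)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\Phi_{t+1}-\Phi_t\le\sum_i\pi_{it}(d_i+d_i^2)\le\frac{g_t(j_t^+)+g_t(j_t^-)}{2\sqrt T}+\frac3{2T}.
\]
Also $\Phi_1=1+\ln m$ and $\Phi_{T+1}\ge\sqrt T\,D(\alpha)$. Summing and applying Azuma's inequality, w.h.p.
\begin{equation}\label{eq:k}
D(\alpha)\le\frac1T\sum_tp_t^\top g_t+O(L/\sqrt T).
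\end{equation}

\emph{The examples.} Fix a class $P$. Let $Z_t=\sum_{j\in P}q_t(j)$ and $c_t=\sum_{j\in P}2p_t(j)g_t(j)$. For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$, so~\eqref{eq:est} gives
\[
\E_tZ_{t+1}\le Z_t\,e^{-\theta c_t+O(L/T)},\qquad
\E_t\frac1{q_{t+1}(j)}\le\frac{e^{\theta g_t(j)+O(1/T)}}{q_t(j)}.
\]
Apply Markov's inequality, with factor $e^L$, to the corresponding supermartingales. W.h.p., for all $j\in P$,
\[
e^{-\theta\sum_tg_t(j)-O(L)}\le q_{T+1}(j)\le Z_{T+1}\le n\,e^{-\theta\sum_tc_t+O(L)}.
\]
Take logarithms and average over the two classes. With $\bar g=\frac1T\sum_tg_t$ and~\eqref{eq:k}, this yields
\begin{equation}\label{eq:gap}
D(\alpha)\le\min_{\beta\in\cA}\beta^\top\bar g+O(L/\sqrt T).
\end{equation}

\emph{The output.} Let $\tilde v^i=\frac1T\sum_{t:\,i_t=i}v_{it}$, so that $\|\tilde v^i\|\le\mu_i$. We have $\E_t\ip{v_{i_tt}}{z_{i_tj}}=g_t(j)$. Azuma's inequality for each $j$, together with~\eqref{eq:weak} and~\eqref{eq:gap}, gives $V(\mu)\ge M(\tilde v)\ge D(\alpha)-O(L/\sqrt T)$ w.h.p.

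For the analysis of $\tilde w$, replace $w_t$ by $0$ when the event of Lemma~\ref{lem:taylor} fails; w.h.p.\ this changes nothing. Now $\|w_t\|\le2$. Up to negligible errors, $\E_t\|w_t\|\le1$ and $\E_t\ip{w_t}{z_{i_tj}}=g_t(j)$. The same argument gives, w.h.p.,
\[
M(\tilde w)\ge D(\alpha)-O(L/\sqrt T),\qquad\sum_i\|\tilde w^i\|\le1+O(L/\sqrt T).
\]
Since $L/\sqrt T\le\eps/\sqrt L$, all these error terms are at most $\eps/4$ for large $C_0$. Hence $\sum_i\|w^i\|\le1$ and $M(w)\ge M(\tilde w)-\eps/4\ge D(\alpha)-\eps$.

\emph{Running time.} The trackers and proposal distributions take time $\tO(mT^{4/3})$. There are $O(LT)$ calls to Lemma~\ref{lem:taylor}, which take time $\tO(T^{7/3})$. By a Chernoff bound, the values $K$ of Lemma~\ref{lem:score} sum to $O(LT)$ w.h.p., and we abort otherwise. So the forward steps take time $\tO(nT)$. This gives the first branch of the minimum. For the second, update all the norms exactly, in time $O(mn)$ per round, and use the exact $\pi_t$ and $Y_t=u_{i_tt}^{-1/2}$.
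\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are constants $c,\eps_0>0$ with the following property. Let $\eps\le\eps_0$, $m\ge1$ and $n\ge5/\eps^2$. Suppose a randomized algorithm returns, on every instance and with probability at least $2/3$, some $\alpha\in\cA$ with $D(\alpha)\le\gamma+\eps$. Then in the worst case it makes at least
\[
c\Bigl(\frac n{\eps^2}+\frac m{\eps^{8/3}\log^4(1/\eps)}\Bigr)
\]
queries.
\end{theorem}

We prove the two terms separately. Throughout, $q$ is the algorithm's query bound, and $o(1)$ refers to $\eps\to0$. Letters local to the previous section are reused.

\subsection{The cost of the examples}

Let $k=\lfloor1/(4\eps^2)\rfloor$, and let all kernels but one be zero. There are $k$ negative examples, whose vectors $z_j$ are orthonormal vectors $e_1,\dots,e_k$. Each positive example receives one of $e_1,\dots,e_k$, independently and uniformly. Then the vector of one uniformly random positive example $j^*$ is negated, which makes $\gamma=0$. Taking the inner product with $\sum_le_l/\sqrt k$ shows that $D(\alpha)\le\eps$ forces $\alpha_{j^*}\ge1/4$. At most two positive examples can have that much weight.

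Fix the algorithm's coins and run it without the negation. Call a positive example \emph{exposed} once an off-diagonal query involving it has a nonzero answer. Consider an unexposed example involved in fewer than $k/2$ earlier queries. Given the history and all other vectors, its vector is uniform over at least $k/2$ values, so the next query exposes it with probability at most $2/k$. At most $4q/k$ examples are involved in $k/2$ or more queries. So the expected number of exposed examples is at most $8q/k$.

If $j^*$ is not exposed, negating it changes no answer. The success probability is therefore at most $(8q/k+2)/(n-k)$, and $q=\Omega(n/\eps^2)$.

\subsection{Hiding a constant in a Gram matrix}

For the second term we construct a random Gram matrix in which a shift of order $\eps^2$ in every off-diagonal entry is hard to detect. Set
\[
N=2\lceil\eps^{-2}\rceil,\qquad d=\lfloor\eps^{-4/3}/\ln^2N\rfloor,\qquad Q=\lfloor d^2/20\rfloor,\qquad\Delta=150\eps^2.
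\]
We use two standard facts, which hold for suitable $k=O(\log N)$ and $d\le r=O(d\log N)$~\cite[Chapters 9 and 13]{fr}.
\begin{itemize}
\item There are sets of \emph{buckets} $C_1,\dots,C_N\subseteq[r]$, each of size $k$, such that $|\bigcup_{j\in S}C_j|\ge0.9k|S|$ whenever $|S|\le d$.
\item Let $\mathcal G$ be the open set of $g=(g_1,\dots,g_N)\in(\R^r)^N$ for which every matrix formed by at most $d$ of the $g_j$ has all its singular values in $(1/2,2)$. For independent $g_j\sim\mathcal N(0,I/r)$, we have $\Pr[g\in\mathcal G]=1-o(1)$.
\end{itemize}
Let $a_j=\pm\one_{C_j}/k\in\R^r$. By averaging, the signs can be fixed so that $\|\sum_ja_j\|^2\le N$. Let $g$ be Gaussian as above. Independently, let $W$ be an $r\times r$ matrix with independent $\mathcal N(0,1/r)$ entries, and let $\xi_{jl}=\xi_{lj}$ be independent $\mathcal N(0,N^{-4})$ variables. For a shift $\nu$ and $j\ne l$, define
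\[
Y^\nu_{jl}=\ip{g_j}{g_l}+\Xi_{jl}+\nu,\qquad\Xi_{jl}=\tfrac12a_j^\top(W+W^\top)a_l+\xi_{jl}.
\]
We will hide the shift by moving the vectors $g_j$. The noise $\Xi$ absorbs what the move leaves over, including its second-order effect.

View a set $E$ of $Q$ queried pairs as a graph on $[N]$. Let $\Gamma_E$ be the covariance matrix of $(\Xi_e)_{e\in E}$, which is invertible because of $\xi$. For $x\in\R^E$ write $\|x\|_E^2=x^\top\Gamma_E^{-1}x$. Let $B=9kd\sqrt r$.

\begin{lemma}\label{lem:noise}
For every such $E$ there is a set $H\subseteq[N]$ with the following properties.
\begin{itemize}
\item[(a)] Every vertex outside $H$ has degree at most $d$.
\item[(b)] If $x\in\R^E$ vanishes on all edges meeting $H$, then $\|x\|_E\le B\|x\|_\infty$.
\item[(c)] Some $x^0\in\R^E$ equals $1$ on all edges inside $H$ and has $\|x^0\|_\infty\le9$ and $\|x^0\|_E\le B$.
\end{itemize}
\end{lemma}

\begin{proof}
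For an $r\times r$ matrix $U$, let $\mathcal LU=(\frac12a_j^\top(U+U^\top)a_l)_{jl\in E}$. Since $\Gamma_E\succeq\mathcal L\mathcal L^\top/r$,
\begin{equation}\label{eq:cm}
\|\mathcal LU\|_E\le\sqrt r\,\|U\|_F.
\end{equation}

\emph{Interpolation.} Suppose that some buckets are \emph{blocked}, that $|S|\le d$, and that each $j\in S$ has at most $k/4$ blocked buckets. We claim that for any $x\in[-1,1]^S$ there is $u\in[-3,3]^r$, supported on the unblocked buckets of $S$, with $\ip{a_j}u=x_j$ for all $j\in S$. By expansion, some $j\in S$ has at least $0.8k$ buckets that it shares with no other member of $S$. Solve for $S\setminus\{j\}$ by induction. That solution contributes at most $0.6$ in absolute value to $\ip{a_j}u$. Correct this on the private unblocked buckets of $j$. There are at least $0.55k$ of them, so a common value of magnitude at most $1.6/0.55<3$ suffices.

\emph{The set $H$.} The load of a bucket $c$ is $\sum_{j:\,c\in C_j}\deg j$. The loads sum to $2kQ$, so at most $kd/10$ buckets have load above $d$. Block these, and start with $H=\emptyset$. While some $j\notin H$ has more than $k/4$ blocked buckets, add $j$ to $H$ and block all of $C_j$. If $|H|$ reached $d$, at most $kd/10+3kd/4<0.9kd$ buckets would be blocked, contradicting expansion. So $|H|<d$. A vertex of degree above $d$ has all its buckets blocked from the start, which proves (a).

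\emph{Edges outside $H$.} Assume $\|x\|_\infty=1$. For each $l\notin H$, interpolate to obtain $u^l$ with $\ip{a_j}{u^l}=x_{jl}$ for all neighbors $j\notin H$ of $l$. For an unblocked bucket $c$, let $S_c$ be the set of $l\notin H$ that have a neighbor $j$ with $c\in C_j$. Its size is at most the load of $c$, which is at most $d$. Interpolate again to obtain a row $U_c\in[-9,9]^r$ with $\ip{U_c}{a_l}=u^l_c$ for all $l\in S_c$. Let the blocked rows of $U$ be zero.

For an edge $jl$ disjoint from $H$, in either order, $a_j^\top Ua_l=\ip{a_j}{u^l}=x_{jl}$. For $j\in H$, we have $Ua_j=U^\top a_j=0$. Thus $\mathcal LU=x$. The matrix $U$ has at most $k\sum_c|S_c|\le2k^2Q$ nonzero entries, so (b) follows from~\eqref{eq:cm}.

\emph{Edges inside $H$.} Interpolate with no blocked buckets to obtain $u$ with $\ip{a_j}u=1$ on $H$. Then $\|u\|^2\le9kd$, and $|\ip{a_j}u|\le3$ for every $j$. Take $x^0=\mathcal L(uu^\top)$.
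\end{proof}

\begin{lemma}\label{lem:shift}
For any algorithm making at most $Q$ adaptive queries, the laws of its transcript on $Y^0$ and on $Y^{2\Delta}$ are at total variation distance $o(1)$, uniformly over algorithms.
\end{lemma}

\begin{proof}
By translation it suffices to compare the shifts $\Delta$ and $-\Delta$. We may assume that the algorithm is deterministic and makes exactly $Q$ distinct queries. Its answers $y\in\R^Q$ then determine the queried graph $E=E(y)$. Let $\varphi$ be the density of $g$, let $\psi_E$ be that of $\mathcal N(0,\Gamma_E)$, and let $F(g)=(\ip{g_j}{g_l})_{jl\in E}$. Under shift $\nu$, the pair $(g,y)$ has density $\varphi(g)\psi_E(y-F(g)-\nu\one)$. Let $p_\nu(y)$ be its marginal. We show that $\int\sqrt{p_\Delta p_{-\Delta}}=1-o(1)$, which implies the lemma. Put
\[
\tau=\Delta B=O(\log^{-3/2}N).
\]

\emph{Moving the vectors.} Fix $y$, take $H$ and $x^0$ from Lemma~\ref{lem:noise}, and let $x=\Delta(\one-x^0)$. For $g\in\mathcal G$ define $h=h(g)$ as follows. If $l\in H$, then $h_l=0$. Otherwise $h_l$ is the shortest vector such that $\ip{h_l}{g_j}$ equals $x_{jl}$ for neighbors $j\in H$, and $x_{jl}/2$ for neighbors $j\notin H$. As $x$ vanishes inside $H$,
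\[
F(g\pm h)=F(g)+F(h)\pm x.
\]
For $l\notin H$ we have $h_l=A_l(A_l^\top A_l)^{-1}b_l$. Here the columns of $A_l$ are the at most $d$ neighboring vectors, and $b_l$ is independent of $g$ with $\|b_l\|\le10\Delta\sqrt{\deg l}$. Hence
\begin{equation}\label{eq:h}
\|h_l\|\le20\Delta\sqrt{\deg l}.
\end{equation}

The map $A\mapsto A(A^\top A)^{-1}$ is $O(1)$-Lipschitz in operator norm on matrices with singular values in $(1/2,2)$. So $h_l$ is $O(\Delta\sqrt{\deg l})$-Lipschitz on $\mathcal G$, and $h$ has Lipschitz constant $O(\Delta\sqrt Q)=o(1)$. The two smooth maps $g\mapsto g\pm h(g)$ are therefore injective. Each $h_l$ has $r$ coordinates, so the derivative $h'$ satisfies $\|h'\|_F^2=O(r\Delta^2Q)=O(\tau^2)$. If $\zeta_i$ are its complex eigenvalues, then
\[
|\det(I+h')\det(I-h')|=\prod_i|1-\zeta_i^2|\ge1-\sum_i|\zeta_i|^2\ge1-\|h'\|_F^2=1-o(1).
\]

\emph{Comparing the densities.} Let $\rho=y-F(g)$ and $\Lambda=\Gamma_E^{-1}\rho$. Substitute $g-h(g)$ in the integral for $p_\Delta(y)$ and $g+h(g)$ in that for $p_{-\Delta}(y)$, discarding the points outside the images of $\mathcal G$. The arguments of $\psi_E$ become $\rho-F(h)\mp\Delta x^0$. By Cauchy--Schwarz and the parallelogram law, $\sqrt{p_\Delta(y)p_{-\Delta}(y)}$ is at least
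\[
(1-o(1))\int_{\mathcal G}\varphi(g)\psi_E(\rho)\exp\Bigl(\ip\Lambda{F(h)}-\frac{r\|h\|^2+\|F(h)\|_E^2+\Delta^2\|x^0\|_E^2}2\Bigr)\,dg.
\]
By~\eqref{eq:h} and Lemma~\ref{lem:noise}, we have $r\|h\|^2=O(\tau^2)$, $\|F(h)\|_E\le400\Delta^2dB=o(\tau)$ and $\Delta\|x^0\|_E\le\tau$. Integrating over $y$ gives
\begin{equation}\label{eq:aff}
\int\sqrt{p_\Delta p_{-\Delta}}\ge(1-o(1))\,\E_0\bigl[\one_{\mathcal G}\,e^{\ip\Lambda{F(h)}}\bigr],
\end{equation}
where $\E_0$ refers to the law of $(g,y)$ under shift $0$.

\emph{The second-order term.} The vector $F(h)$ depends on the final graph, so we need a bound on $\Lambda$ that holds in many directions at once. Let $X$ be a fixed array indexed by all pairs, with restriction $X_E$. For every $\lambda$,
\begin{equation}\label{eq:lr}
\E_0\exp\bigl(\lambda\ip\Lambda{X_E}-\lambda^2\|X_E\|_E^2/2\bigr)=1,
\end{equation}
because the integrand is the likelihood ratio of $(g,y)$ when $\lambda X$ is added to $Y^0$.

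Regard $\Lambda$ as a symmetric matrix supported on $E$. For $v,v'\in\{0,\pm1\}^N$ with at most $s$ nonzero entries each, take $X_{jl}=v_jv_l'+v_j'v_l$ and $\lambda=\sqrt{s\ln N}/B$. There are at most $(2N+1)^{2s}$ such pairs. By~\eqref{eq:lr}, Markov's inequality and a union bound, with probability $1-o(1)$ all $s\ge1$ and all such pairs satisfy
\[
\lambda\,v^\top\Lambda v'\le\lambda^2\|X_E\|_E^2/2+4s\ln N.
\]
If both supports avoid $H$, then $\|X_E\|_E\le2B$, and so $|v^\top\Lambda v'|\le6B\sqrt{s\ln N}$.

Group the non-isolated vertices outside $H$ into classes $V_a$ with degrees in $[2^a,2^{a+1})$, so that $|V_a|\le2Q/2^a$. Grothendieck's inequality~\cite{pisier} states that replacing the signs in a real bilinear form by vectors of norm at most $1$ increases its maximum by at most a universal factor. With~\eqref{eq:h}, it gives for nonempty classes with $a\le b$
\[
\Bigl|\sum_{j\in V_a,\,l\in V_b}\Lambda_{jl}\ip{h_j}{h_l}\Bigr|
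=O\bigl(\Delta^22^{(a+b)/2}B\sqrt{Q2^{-a}\ln N}\bigr)
=O(\tau^2\sqrt{\ln N}),
\]
since $2^bQ\le d^3\le B^2$. There are $O(\log^2N)$ pairs of classes. So with probability $1-o(1)$ we have $g\in\mathcal G$ and $|\ip\Lambda{F(h)}|=O(\tau^2\log^{5/2}N)=o(1)$. Now apply~\eqref{eq:aff}.
\end{proof}

\subsection{The cost of the kernels}

\paragraph{One block.}
For $\nu\in\{0,2\Delta\}$, let $G^\nu$ have unit diagonal and off-diagonal entries $(Y^\nu_{jl}+3\ip{a_j}{a_l})/12$. Regard $\xi$ as a matrix with zero diagonal. With probability $1-o(1)$,
\[
\max_j\|g_j\|\le2,\qquad\Bigl\|\sum_jg_j\Bigr\|^2\le2N,\qquad\|W\|_{\rm op}\le3,\qquad\|\xi\|_{\rm op}\le1.
\]
We condition on this event, which changes the distance in Lemma~\ref{lem:shift} by $o(1)$. The matrix $12G^\nu-\nu\one\one^\top$ is then the sum of four matrices: the Gram matrix of $g$, the positive semidefinite matrix with entries $a_j^\top(3I+\frac12(W+W^\top))a_l$, the matrix $\xi$, and a diagonal matrix with entries in $[1,12]$. Consequently
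\[
G^0\succeq0,\qquad\one^\top G^0\one\le\frac{(2+6+1+12)N}{12}\le2N,\qquad G^{2\Delta}\succeq25\eps^2\one\one^\top.
\]

\paragraph{The instance.}
Take two groups of $N$ examples, each with $N/2$ examples of either label. If $n>2N$, the remaining examples are known copies of one of these, and we count their queries and weights toward the original. Each $G_i$ is block diagonal with one block per group, and the $2m$ blocks are independent. In the \emph{null} instance, all are distributed as $G^0$. In instance $b$, block $b$ is distributed as $G^{2\Delta}$ instead.

In instance $b$, uniform weights on the group not containing block $b$ show that $\gamma\le\sqrt{2/N}\le\eps$. If $\alpha$ has mass $\beta$ on the group of block $b$, then $D(\alpha)\ge5\eps\beta$. A correct output therefore has $\beta\le2/5$. Say that the algorithm \emph{names} the group with less mass, breaking ties in a fixed way. In instance $b$ it names the group of $b$ with probability at least $2/3$.

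\paragraph{Counting queries.}
Suppose $q\le mQ/10$. Let $\mathcal E_b$ be the event that the algorithm queries block $b$ at most $Q$ times and does not name its group. In instance $b$ this event has probability at most $1/3$. In any run, half of the blocks lie in the group not named, and at most a $1/20$ fraction receive more than $Q$ queries. So some $\mathcal E_b$ has probability at least $9/20$ in the null instance.

However, $\mathcal E_b$ can be decided with $Q$ queries to block $b$, by simulating the other blocks. By Lemma~\ref{lem:shift} its two probabilities differ by $o(1)$, a contradiction for small $\eps$. Hence $q>mQ/10=\Omega(m\eps^{-8/3}/\log^4(1/\eps))$, which completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Conclusions and Future Work}

For $m,n\ge5/\eps^2$, both the time and the query complexity of geometric MKL are $n/\eps^2+m/\eps^{8/3}$, up to logarithmic factors. For $n\ge5/\eps^2$, a polynomial gap can remain only when $m<\eps^{-2}$ and $n<\eps^{-8/3}$. It comes from the term $\eps^{-14/3}$, which pays for fresh norm estimates in every round, and we do not know whether that term can be removed. We have not tuned the logarithmic factors or tested the algorithm in practice.

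\end{document}
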